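# Localized Structured Prediction with Latent Parts: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When inputs and outputs consist of $|P|$ parts linked by a common local rule, Ciliberto, Bach and Rudi showed that structured prediction from $n$ examples is possible at rate $(n|P|)^{-1/4}$. They left open the case of latent parts. We determine how much of this gain survives when the input part driving each output part must be found among $|Q|$ candidates. The minimax excess risk is of order $(n|P|)^{-1/4}+(\log|Q|/n)^{1/2}$. For stationary inputs, we give a polynomial-time estimator with rate $(n|P|)^{-1/4}+n^{-1/3}$, up to logarithms. Our main result is that the exponent $1/3$ cannot be improved. We prove this for all polynomial-time learners when $|Q|\ge|P|^2$, assuming the $k$-part bipartite planted clique conjecture. For the error of low-degree surrogate estimators we prove it unconditionally, for all $|Q|\ge|P|$.

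## 1 Introduction

In structured prediction, a single example such as an annotated image or sentence contains many small prediction problems. If they obey the same rule, one example can do the work of many. Ciliberto, Bach and Rudi [1] made this precise for kernel methods. Under two locality assumptions, they improved the rate $n^{-1/4}$ of [2] to $(n|P|)^{-1/4}$, where $|P|$ is the number of parts. Other guarantees that exploit a factorization into parts appear in [3, 4]. In all these results the learner is given the factorization. In applications it is often latent [5], and learning it from data is the first open direction in [1].

The closest lower bounds concern the recovery of hidden permutations. Collier and Dalalyan [6] found the separation needed to match two sets of noisy vectors. Even, Giraud and Verzelen [7] considered many such sets, and showed that low-degree polynomials need a larger separation than exhaustive search. In dimension $d$ their barrier involves a squared separation of order $\sqrt d$, and a threshold of the same kind underlies our results. These works do not give prediction rates. A predictor need not recover any permutation, and in a distribution-free problem the permutation may not be identifiable. Shuffled regression [8] is a different problem, in which the pairing of whole examples with their labels is hidden.

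In this work we establish: 1) the minimax rate of localized structured prediction with latent parts, 2) an efficient estimator that needs no separation or identifiability condition, and 3) computational lower bounds with the same exponent as this estimator. The lower bounds hold for the Hamming loss and independent input parts, which is the most favorable case in [1].

## 2 Learning with Latent Locality

An output $y$ has parts $y_p$, $p\in P$. An input $x$ has candidate parts $x_q$, $q\in Q$, for instance all patches of an image. Throughout, $|Q|\ge\max\{|P|,2\}$.

**Assumption 1 (Latent Between-locality).** *There are an injective map $\sigma:P\to Q$ and a conditional distribution $\mu$ such that, given $x$, the parts $y_p$ are independent and $y_p\sim\mu(\cdot\,|\,x_{\sigma(p)})$.*

Both $\sigma$ and $\mu$ are unknown. When $\sigma$ is the identity, this is between-locality in the graphical-model form described in [1]. Our efficient estimator uses one more condition.

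**Assumption 2 (Stationarity).** *The parts $x_{\sigma(p)}$, $p\in P$, have the same marginal distribution.*

Our upper bounds allow arbitrary dependence among input parts. Our lower bounds use i.i.d. input parts, which satisfy Assumption 2 and also the within-locality assumption of [1] with $\gamma=\infty$.

**Contributions.** The following statement summarizes Thms. 2–4 in Sec. 5.

**Theorem 1 (Informal – Learning Rates & Latent Parts).** *Let the input parts be i.i.d., let $|P|=n^\beta$ with $\beta>0$, and let $|P|^2\le|Q|\le\mathrm{poly}(n)$. Up to factors $n^{o(1)}$, the optimal worst-case excess risk is as follows.*

| Setting | Rate | Additional parts help until |
|---|---|---|
| $\sigma$ known (upper bound in [1]) | $(n\lvert P\rvert)^{-1/4}$ | no limit |
| $\sigma$ latent, any learner | $(n\lvert P\rvert)^{-1/4}+n^{-1/2}$ | $\lvert P\rvert\approx n$ |
| $\sigma$ latent, polynomial time | $(n\lvert P\rvert)^{-1/4}+n^{-1/3}$ | $\lvert P\rvert\approx n^{1/3}$ |

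*The lower bound in the last row assumes the $k$-part bipartite planted clique conjecture.*

With many parts, excess risk $\varepsilon$ is therefore attainable from about $\varepsilon^{-2}$ examples, while efficient learners need about $\varepsilon^{-3}$. Treating each output part separately takes $\varepsilon^{-4}$.

A heuristic explains these exponents. The hardest local rules have size $\varepsilon$ and are spread over $d=\varepsilon^{-2}$ directions. Learning such a rule from one part requires $n\varepsilon^2\gtrsim d$. Detecting that a candidate is informative, without knowing the rule, requires $n\varepsilon^2\gtrsim\sqrt d$. Finding the informative candidate when the rule is known requires $n\varepsilon^2\gtrsim\log|Q|$.

**Example 1 (Scrambled Sequences).** Let $Q=P$ index the positions of a sequence, and let the outputs be recorded in a fixed unknown order $\sigma$. The minimax rate (Thm. 2), the efficient rate (Thm. 3) and the unconditional computational bound (Thm. 5) all cover this case.

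## 3 Problem Formulation

We observe i.i.d. examples $(x_i,y_i)$ from a distribution $\rho$, with parts $x_{iq}$ and $y_{ip}$. The risk of $f:X\to Z$ is $\mathcal E(f)=\mathbb E\,\triangle(f(x),y|x)$, and $f^*$ denotes its minimizer. The letters $c,C$ denote positive universal constants.

**Loss Made by Parts.** As in [1], we consider losses of the form
$$\triangle(z,y|x)=\frac1{|P|}\sum_{p\in P}\langle\psi(z,x,p),\varphi(y_p)\rangle_{\mathcal H},$$
where $\mathcal H$ is a separable Hilbert space and $\|\varphi\|\le1$. We set $\mathsf c_\triangle^2=\sup_{z,x}|P|^{-1}\sum_p\|\psi(z,x,p)\|^2$.

**Regularity.** Let $k$ be a kernel on input parts with $k(\xi,\xi)\le1$, separable RKHS $\mathcal F$ and feature map $\xi\mapsto k_\xi$. We include in Assumption 1 the regularity condition of [1]:
$$\bar g(\xi):=\int\varphi(\eta)\,d\mu(\eta|\xi)=Gk_\xi,\qquad\|G\|_{\rm HS}\le\mathsf g .$$
Thus $g^*(x,p):=\mathbb E[\varphi(y_p)|x]=\bar g(x_{\sigma(p)})$.

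**Decoding.** A surrogate estimator $\hat g$ of $g^*$ defines the predictor
$$\hat f(x)\in\operatorname*{argmin}_{z\in Z}\sum_p\langle\psi(z,x,p),\hat g(x,p)\rangle.\tag{1}$$
We assume that measurable minimizers exist. The comparison inequality [1, Appendix D] states that
$$\mathcal E(\hat f)-\mathcal E(f^*)\le2\mathsf c_\triangle\|\hat g-g^*\|_{L^2},\qquad\|h\|_{L^2}^2=\frac1{|P|}\sum_p\mathbb E_x\|h(x,p)\|^2.\tag{2}$$

All our lower bounds use the following loss and kernel.

**Example 2 (Binary Tagging).** Input parts lie in the unit ball of $\ell^2$, and $k(\xi,\xi')=(1+\langle\xi,\xi'\rangle)/2$. Outputs lie in $\{\pm1\}^P$. The normalized Hamming loss corresponds to $\varphi(y_p)=(1,y_p)/\sqrt2$ and $\psi(z,x,p)=(1,-z_p)/\sqrt2$.

Let $\mathcal T$ be the set of distributions with i.i.d. input parts and conditionally independent labels such that
$$m_p(x):=\mathbb E[y_p|x]=\langle w,x_{\sigma(p)}\rangle$$
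for some $\|w\|\le1$ and some injective $\sigma$. They satisfy Assumptions 1 and 2 with $\mathsf g=\sqrt2$ and $\mathsf c_\triangle=1$. Moreover,
$$\mathcal E(f)-\mathcal E(f^*)=\frac1{2|P|}\sum_p\mathbb E_x\big[|m_p(x)|-f_p(x)m_p(x)\big].\tag{3}$$

## 4 Algorithm

Our estimator does not try to recover $\sigma$. It fits a local rule for every pair of an output part and a candidate, and then lets each output part combine all the fitted rules. To simplify notation it uses $2n$ examples. Set
$$\ell=\log(|P||Q|^2),\qquad\lambda=(n|P|)^{-1/2}+\ell^{1/3}n^{-2/3}+\ell/n,\qquad\nu=\min\{1,n\lambda^2\}.\tag{4}$$
Let $\Pi$ be the projection onto the ball of radius $2$ in $\mathcal H$.

**Algorithm 1 – Latent Localized Prediction**

1. **Fit.** For every $(p,q)\in P\times Q$, run kernel ridge regression on the first $n$ examples:
$$\hat g_{pq}(\xi)=\sum_{i=1}^n\alpha_i^q(\xi)\varphi(y_{ip}),\qquad\alpha^q(\xi)=(\mathbf K_q+n\lambda I)^{-1}v_q(\xi),$$
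where $(\mathbf K_q)_{ii'}=k(x_{iq},x_{i'q})$ and $v_q(\xi)_i=k(x_{iq},\xi)$.

2. **Transfer.** For $j=(p',q',q)\in P\times Q\times Q$, set $h_j(x)=\Pi\hat g_{p'q'}(x_q)$.

3. **Aggregate.** For each $p$, start from uniform weights $\theta_{1,j}$. For $t=1,\dots,n$, let $g_t=\sum_j\theta_{t,j}h_j$, let $(x,y)$ be example $n+t$, and compute
$$c_{t,j}=2\langle g_t(x)-\varphi(y_p),\,h_j(x)-g_t(x)\rangle+\nu\|h_j(x)-g_t(x)\|^2,$$
$$\theta_{t+1,j}\propto\theta_{t,j}\exp(-\nu c_{t,j}/100).$$

4. **Return** $\hat g(\cdot,p)=n^{-1}\sum_{t}g_t$ for each $p$, and decode by (1).

**The role of $\nu$.** Suppose $|P|$ is large, and ignore logarithms. The fits are deliberately under-regularized. A correctly matched fit has squared bias at most of order $n^{-2/3}$, but its variance can be as large as $n^{-1/3}$. The average of the correctly matched fits is accurate, as in divide-and-conquer regression [9]. Step 3 competes with this unknown average at a cost of $\nu n^{-1/3}+1/(\nu n)$, which is $n^{-2/3}$ for $\nu=n^{-1/3}$. The update combines the variance penalty of $Q$-aggregation [10] with second-order exponential weights [11].

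**Remark 1 (Evaluating $\hat f$).** The algorithm uses polynomially many arithmetic operations, kernel evaluations and inner products $\langle\varphi(\eta),\varphi(\eta')\rangle$. Since $\hat g(x,p)$ is a linear combination of the $\varphi(y_{ip'})$, problem (1) is a weighted loss minimization of the same form as in [1]. For the Hamming loss it amounts to taking signs.

## 5 Generalization Properties and Lower Bounds with Latent Parts

We first ignore computation, and then restrict the learner. All proofs are in the appendix.

**The statistical effect of latent parts.** Define
$$\varepsilon_{\rm stat}=(n|P|)^{-1/4}+\sqrt{\log|Q|/n}.$$

**Theorem 2 (Minimax Rate).** *Given $\mathsf g$, there is an estimator which, under Assumption 1, satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^*)\le C\,\mathsf c_\triangle(1+\mathsf g)\,\varepsilon_{\rm stat}.$$
*Conversely, every estimator satisfies*
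$$\sup_{\rho\in\mathcal T}\big[\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^*)\big]\ge c\min\{1,\varepsilon_{\rm stat}\}.$$
*The lower bound $c(n|P|)^{-1/4}$ holds even when $\sigma$ is known.*

**The computational effect of latent parts.** The estimator in Thm. 2 searches over all maps $P\to Q$. Alg. 1 avoids this search.

**Theorem 3 (Efficient Rate).** *Under Assumptions 1 and 2, Alg. 1 satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^*)\le C\,\mathsf c_\triangle(1+\mathsf g)\left(\varepsilon_{\rm stat}+\frac{(\log|Q|)^{1/6}}{n^{1/3}}\right).$$

To show that the extra term is necessary, we use the *$k$-part bipartite planted clique* problem. Its input is a binary matrix with $d$ columns and $K$ blocks of $L$ rows. Under the null hypothesis, all entries are independent fair bits. Under the alternative, we also choose one uniformly random row in each block and a uniformly random set $S$ of $s$ columns, all independently. The entries in the chosen rows and columns are then set to $1$.

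**Assumption 3 (Planted Clique Hardness).** *Let $K,L,d,s$ be efficiently computable sequences in $n$. Suppose that for some $a>0$ both $KL$ and $d$ lie in $[n^a,n^{1/a}]$ for large $n$, that $K=O(n^{-a}L)$, and that $s=O(n^{-a}\sqrt d)$. Then no randomized polynomial-time test has both error probabilities tending to zero.*

This is the $k$-BPC conjecture of Brennan and Bresler [12, Conjecture 2.3], weakened so that each side of the planted biclique is below its square-root threshold by a polynomial factor.

A *polynomial-time learner* is any randomized algorithm that maps a sample and a test input to a prediction, in time polynomial in their length. It need not use kernels or estimate $\sigma$.

**Theorem 4 (Computational Lower Bound).** *Let $|P|$ and $|Q|$ be efficiently computable sequences with $|P|\ge n^{1/3}$ and $|P|^2\le|Q|\le\mathrm{poly}(n)$. Under Assumption 3, there are no $\delta>0$ and no polynomial-time learner such that*
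$$\sup_{\rho\in\mathcal T}\big[\mathbb E\,\mathcal E(\hat f)-\mathcal E(f^*)\big]=O(n^{-1/3-\delta}).$$

For $|P|\le n^{1/3}$, Thm. 2 already matches Thm. 3 up to logarithms. In the hard instances of Thm. 4, the input parts are uniformly distributed signed basis vectors. The instances remain hard if the learner knows this distribution and receives, for every $p$, a list of $|P|$ candidates containing $\sigma(p)$.

**An unconditional barrier.** In Example 2, say that $\hat g$ has *degree $D$* if $\hat g(x,p)$ is a polynomial of degree at most $D$ in the training labels. Its coefficients may depend arbitrarily on $p$, the test input, the training inputs and independent randomness.

**Theorem 5 (Low-degree Lower Bound).** *For all $n,D\ge1$ and $|Q|\ge|P|$, every surrogate estimator of degree $D$ satisfies*
$$\sup_{\rho\in\mathcal T}\big(\mathbb E\|\hat g-g^*\|_{L^2}^2\big)^{1/2}\ge c\,(D+1)^{-3/2}\,n^{-1/3}.$$
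*For $D=1$, the left side is also at least $c\min\{1,(|Q|/n)^{1/4}\}$.*

The exponent $1/3$ thus persists for all degrees $D=n^{o(1)}$. This theorem bounds the surrogate error on the right side of (2), whereas Thm. 4 bounds the Hamming excess risk itself.

The estimator of [1] has degree one for any kernel on $X\times P$, regularization and auxiliary sample chosen without looking at the labels. On scrambled sequences its worst-case surrogate error is therefore at least of order $\min\{1,(|P|/n)^{1/4}\}$. This bound grows with the number of parts, whatever the kernel.

## 6 Conclusion

With latent parts, the rate of [1] remains statistically attainable up to $|P|\approx n$. It is efficiently attainable for stationary inputs up to $|P|\approx n^{1/3}$. Under Assumption 3 and for $|Q|\ge|P|^2$, it is efficiently attainable no further. Two questions remain open: 1) whether the reduction extends to $|Q|=|P|$, where we have only the low-degree bound, and 2) whether the efficient rate holds without stationarity.

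## References

[1] C. Ciliberto, F. Bach, A. Rudi. Localized structured prediction. NeurIPS, 2019. arXiv:1806.02402.

[2] C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. NeurIPS, 2016.

[3] B. London, B. Huang, L. Getoor. Stability and generalization in structured prediction. JMLR, 2016.

[4] C. Cortes, V. Kuznetsov, M. Mohri, S. Yang. Structured prediction theory based on factor graph complexity. NeurIPS, 2016.

[5] P. Felzenszwalb, R. Girshick, D. McAllester, D. Ramanan. Object detection with discriminatively trained part-based models. IEEE TPAMI, 2010.

[6] O. Collier, A. Dalalyan. Minimax rates in permutation estimation for feature matching. JMLR, 2016.

[7] B. Even, C. Giraud, N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.

[8] Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097, 2025.

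[9] Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression. JMLR, 2015.

[10] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. Annals of Statistics, 2012.

[11] O. Wintenberger. Optimal learning with Bernstein online aggregation. Machine Learning, 2017.

[12] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020. arXiv:2005.08099.

[13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[15] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. Comptes Rendus Mathématique, 2022.

[16] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.

[17] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

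[18] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.

[19] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.

[20] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

# Appendix

The four appendices can be read independently.

- Appendix A proves the minimax rate (Thm. 2).
- Appendix B analyzes Alg. 1 (Thm. 3).
- Appendix C gives the reduction from planted clique (Thm. 4).
- Appendix D proves the low-degree bound (Thm. 5).

**Notation.** We write $N=n|P|$ and $\epsilon_{ip}=\varphi(y_{ip})-g^*(x_i,p)$. Given the inputs, the $\epsilon_{ip}$ are independent and centered, with $\|\epsilon_{ip}\|\le2$ and $\mathbb E\|\epsilon_{ip}\|^2\le1$. The standard basis of $\ell^2$ is $e_1,e_2,\dots$

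## A The Minimax Rate

### A.1 Auxiliary Results

We use two published inequalities.

**(I)** [13, Thm. 6.7]. Let $F$ be a function of independent variables, and let $F_i$ be its infimum over the $i$-th variable. If $\sum_i(F-F_i)^2\le v$ almost surely, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2v)}$ for all $t>0$.

**(II)** [14, Cor. 3.3 and Lemma 4.3]. For fixed symmetric matrices $H,D_i$ and independent fair signs $s_i$,
$$\mathbb E\operatorname{Tr}\exp\Big(H+\sum_is_iD_i\Big)\le\operatorname{Tr}\exp\Big(H+\tfrac12\sum_iD_i^2\Big).$$

**Lemma 6.** *Let $\Psi_1,\dots,\Psi_n$ be i.i.d. in the unit ball of a separable Hilbert space. Let $\Sigma$ and $\hat\Sigma$ be their population and empirical second-moment operators, and let $\Delta=\sup_{\|u\|\le1}\langle u,(\Sigma-3\hat\Sigma)u\rangle$. Then $\mathbb Ee^{n\Delta/4}\le2n+1$.*

*Proof.* Put $A_i=\Psi_i\otimes\Psi_i$, and let $A_i'$ be independent copies. By Jensen's inequality we may replace $n(\Sigma-3\hat\Sigma)/4$ by $\frac14\sum_i(A_i'-3A_i)$. Swapping each pair at random shows that this operator has the law of
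$$\sum_i\Big[\tfrac12s_i(A_i'-A_i)-\tfrac14(A_i+A_i')\Big].$$
Condition on the $2n$ vectors and work in their span. Since $(A_i'-A_i)^2\preceq2(A_i+A_i')$, inequality (II) bounds the expected trace exponential by $2n$. The additional $1$ accounts for $u=0$. ∎

### A.2 Upper Bound

Let $(\hat G,\hat\sigma)$ minimize $\sum_{i,p}\|\varphi(y_{ip})-G'k_{x_{i\tau(p)}}\|^2$ over $\|G'\|_{\rm HS}\le\mathsf g$ and all maps $\tau:P\to Q$. Put $\hat g(x,p)=\hat Gk_{x_{\hat\sigma(p)}}$. Define
$$\Psi^\tau_{ip}=\tfrac1{\sqrt2}\big(k_{x_{i\tau(p)}},k_{x_{i\sigma(p)}}\big),\qquad\Sigma_\tau=\frac1N\sum_{i,p}\Psi^\tau_{ip}\otimes\Psi^\tau_{ip},\qquad W=\sqrt2\,(\hat G,-G).$$
Then $\|W\|_{\rm HS}^2\le4\mathsf g^2$. The error on the training inputs is $R=N^{-1}\sum_{i,p}\|W\Psi_{ip}^{\hat\sigma}\|^2$.

**Bounding $R$.** Let $\lambda_0=N^{-1/2}$ and
$$u^\tau_{ip}=N^{-1}(\Sigma_\tau+\lambda_0)^{-1/2}\Psi^\tau_{ip},\qquad F_\tau=\Big\|\sum_{i,p}\epsilon_{ip}\otimes u^\tau_{ip}\Big\|_{\rm HS}.$$
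Comparing the minimizer with $(G,\sigma)$ and applying Cauchy–Schwarz gives
$$R\le\frac2N\sum_{i,p}\langle\epsilon_{ip},W\Psi^{\hat\sigma}_{ip}\rangle\le2(R+4\lambda_0\mathsf g^2)^{1/2}F_{\hat\sigma}.$$
Hence $R\le4\lambda_0\mathsf g^2+4\max_\tau F_\tau^2$.

Condition on the inputs. Then $\mathbb EF_\tau^2\le1/(N\lambda_0)=\lambda_0$. Also,
$$F_\tau=\max_{\|V\|_{\rm HS}\le1}\sum_{i,p}\langle\epsilon_{ip},Vu^\tau_{ip}\rangle,\qquad\sum_{i,p}\|Vu^\tau_{ip}\|^2\le1/N .$$
Changing $y_{ip}$ lowers $F_\tau$ by at most $2\|Vu^\tau_{ip}\|$, where $V$ is the maximizer. So (I) applies with $v=4/N$. A union bound over the $|Q|^{|P|}$ maps and integration of the tail give
$$\mathbb E\max_\tau F_\tau^2\le2\lambda_0+16(1+|P|\log|Q|)/N .$$

**Passing to new inputs.** For each $(p,q)$, apply Lemma 6 to the vectors $(k_{x_{iq}},k_{x_{i\sigma(p)}})/\sqrt2$, and call the resulting quantity $\Delta_{pq}$. Then
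$$\|\hat g-g^*\|_{L^2}^2\le3R+4\mathsf g^2\max_{p,q}\Delta_{pq},\qquad\mathbb E\max_{p,q}\Delta_{pq}\le\frac4n\log\big((2n+1)|P||Q|\big).$$
If $|P|\ge\sqrt n$, then $\log n\le2\log|Q|$. Otherwise $\lambda_0\ge n^{-3/4}$. In both cases $\log(2n+1)/n\le C\varepsilon_{\rm stat}^2$. Therefore $\mathbb E\|\hat g-g^*\|_{L^2}^2\le C(1+\mathsf g^2)\varepsilon_{\rm stat}^2$, and (2) gives the claim. ∎

### A.3 Lower Bound

**Learning the rule.** This is Assouad's argument. Fix $\sigma$, and let $d=\lceil\sqrt N\rceil$ and $\varepsilon=1/(4\sqrt d)$. Draw the input parts uniformly from $\{\pm e_1,\dots,\pm e_d\}$. Let $w=\varepsilon v$, with $v$ uniform in $\{\pm1\}^d$. By (3), the excess risk equals
$$\frac\varepsilon{2d}\sum_j(1-v_jt_j),\qquad t_j=\frac d{|P|}\sum_p\mathbb E_x\big[\hat f_p(x)\langle e_j,x_{\sigma(p)}\rangle\big]\in[-1,1].$$
Two vectors $v$ that differ only in coordinate $j$ give sample laws with KL divergence at most $4N\varepsilon^2/d\le1/4$. By Pinsker's inequality, $\mathbb E[v_jt_j]\le1/2$. The expected excess risk is thus at least $\varepsilon/4\ge cN^{-1/4}$.

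**Finding the parts.** If $|Q|<4e^7$, then $|P|$ is bounded and the preceding bound suffices. Otherwise set $t=2\log(|Q|/4)\ge14$ and $\varepsilon^2=\min\{1,t/(8n)\}$. Let the $x_q$ be fair signs, let $m_p(x)=\varepsilon x_{\sigma(p)}$, and let $\sigma$ be a uniform injection. With $r_{pq}=\mathbb E_x[\hat f_p(x)x_q]$, the excess risk is
$$\frac\varepsilon2\Big(1-\frac1{|P|}\sum_pr_{p\sigma(p)}\Big).$$

Bessel's inequality gives $\sum_qr_{pq}^2\le1$. For each $p$, at most four of the $r_{pq}$ therefore exceed $1/2$, and
$$\frac1{|Q|}\sum_qe^{tr_{pq}}\le e^{t/2}+\frac{4e^t}{|Q|}=2e^{t/2}.$$
Let $\mathbb E_0$ refer to the model in which the labels are fair signs, independent of the inputs and of $\sigma$. There are at least $(|Q|/e)^{|P|}$ injections, so
$$\mathbb E_0\exp\Big(t\sum_pr_{p\sigma(p)}\Big)\le(2e\cdot e^{t/2})^{|P|}.$$
The true joint law of $\sigma$ and the sample has KL divergence at most $N\varepsilon^2$ from this model. The variational formula for the KL divergence yields
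$$\frac1{|P|}\mathbb E\sum_pr_{p\sigma(p)}\le\frac12+\frac{n\varepsilon^2+\log(2e)}t\le\frac34 .$$
The expected excess risk is at least $\varepsilon/8$. The larger of the two lower bounds gives Thm. 2. ∎

## B Learning Rates of the Efficient Estimator

By (4), $\lambda\ge n^{-2/3}$, and in particular $n\lambda\ge1$.

### B.1 The Correctly Matched Fits

The bias bound below uses the leave-one-out argument of [15].

**Lemma 7.** *Let $\xi$ be independent of the sample, with the common law of Assumption 2. Then $\hat g_{p\sigma(p)}(\xi)=\bar g(\xi)+b_p+\zeta_p$. Here $b_p$ depends only on $\xi$ and the inputs, and given these the $\zeta_p$ are independent and centered. Moreover,*
$$\mathbb E\|b_p\|^2\le\mathsf g^2\lambda,\qquad\mathbb E\|\zeta_p\|^2\le\frac1{4n\lambda},\qquad\mathbb E\|\zeta_p\|^4\le\frac7{(4n\lambda)^2}.$$

*Proof.* Put $k_0=k_\xi$, $k_i=k_{x_{i\sigma(p)}}$, $A=\sum_{i=1}^nk_i\otimes k_i$ and $\alpha=\alpha^{\sigma(p)}(\xi)$. The decomposition holds with
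$$b_p=-n\lambda\,G(A+n\lambda)^{-1}k_0,\qquad\zeta_p=\sum_i\alpha_i\epsilon_{ip}.$$
We have $\|\alpha\|^2=\|A^{1/2}(A+n\lambda)^{-1}k_0\|^2\le1/(4n\lambda)$. The conditional second moment of $\zeta_p$ is at most $\|\alpha\|^2$. Its conditional fourth moment is at most $4\sum_i\alpha_i^4+3\|\alpha\|^4\le7\|\alpha\|^4$.

Let $A_+=A+k_0\otimes k_0$. The Sherman–Morrison formula gives
$$(A+n\lambda)^{-1}k_0=\big(1+\langle k_0,(A+n\lambda)^{-1}k_0\rangle\big)(A_++n\lambda)^{-1}k_0,$$
and the scalar factor is at most $2$. Since $k_0,\dots,k_n$ are exchangeable,
$$\mathbb E\|b_p\|^2\le\frac{4(n\lambda)^2}{n+1}\,\mathbb E\big\|G(A_++n\lambda)^{-1}A_+^{1/2}\big\|_{\rm HS}^2\le\frac{4(n\lambda)^2}{n+1}\cdot\frac{\mathsf g^2}{4n\lambda}\le\mathsf g^2\lambda.\qquad∎$$

### B.2 Aggregation

Fix $p$ and write $g=g^*(\cdot,p)$. In the rest of this appendix, norms and inner products of functions of $x$ are taken in $L^2(\rho_X;\mathcal H)$. For a probability vector $\theta$, let $h_\theta=\sum_j\theta_jh_j$ and $V(\theta)=\sum_j\theta_j\|h_j-h_\theta\|^2$.

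**Lemma 8.** *Conditionally on the first $n$ examples, every fixed $\theta$ satisfies*
$$\mathbb E\|\hat g(\cdot,p)-g\|^2\le\|h_\theta-g\|^2+\nu V(\theta)+\frac{100\,\ell}{\nu n}.$$

*Proof.* Let $\eta=\nu/100$. Let $a_{t,j}=\|h_j(x)-g_t(x)\|\le4$, where $x$ is the input of round $t$. Then $|c_{t,j}|\le10a_{t,j}$ and $\sum_j\theta_{t,j}c_{t,j}=\nu\sum_j\theta_{t,j}a_{t,j}^2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain
$$\sum_j\theta_{t,j}e^{-\eta c_{t,j}}\le1+(100\eta^2-\eta\nu)\sum_j\theta_{t,j}a_{t,j}^2=1 .$$
All normalizing constants are thus at most $1$, so $1\ge\theta_{n+1,j}\ge\exp(-\ell-\eta\sum_tc_{t,j})$. It follows that $\sum_t\sum_j\theta_jc_{t,j}\ge-\ell/\eta$.

Given the earlier rounds, the expectation of $\sum_j\theta_jc_{t,j}$ is
$$2\langle g_t-g,h_\theta-g_t\rangle+\nu\|h_\theta-g_t\|^2+\nu V(\theta).$$
Since $\nu\le1$, this is at most $\|h_\theta-g\|^2-\|g_t-g\|^2+\nu V(\theta)$. Sum over $t$, divide by $n$, and apply Jensen's inequality. ∎

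### B.3 Proof of Theorem 3

Take $\theta$ uniform on the $|P|$ triples $(p',\sigma(p'),\sigma(p))$, and apply Lemma 7 with $\xi=x_{\sigma(p)}$. Since $\|\bar g(\xi)\|\le1$, the projection $\Pi$ moves the fit of part $p'$ by at most
$$\|b_{p'}\|+(\|\zeta_{p'}\|-1)_+\le\|b_{p'}\|+\|\zeta_{p'}\|^2/4 .$$
Minkowski's inequality and the conditional independence of the $\zeta_{p'}$ give
$$\big(\mathbb E\|h_\theta-g\|^2\big)^{1/2}\le2\mathsf g\sqrt\lambda+\frac1{2\sqrt{n|P|\lambda}}+\frac{\sqrt7}{16n\lambda}\le(2\mathsf g+1)\sqrt\lambda .$$
The last step uses $n|P|\lambda^2\ge1$ and $n^2\lambda^3\ge1$.

Next, $V(\theta)\le\sum_j\theta_j\|h_j-g\|^2$, and $\Pi$ does not increase the distance to $\bar g(\xi)$. Therefore
$$\nu\,\mathbb EV(\theta)\le\mathsf g^2\lambda+\frac\nu{4n\lambda}\le(\mathsf g^2+1)\lambda .$$
Finally, $\ell/(\nu n)=\max\{\ell/n,\ \ell/(n\lambda)^2\}\le\lambda$ by (4).

Lemma 8 now gives $\mathbb E\|\hat g(\cdot,p)-g\|^2\le C(1+\mathsf g)^2\lambda$ for every $p$. We conclude by (2) and $\ell\le3\log|Q|$. ∎

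## C Reduction from Planted Clique

Suppose that a learner contradicts Thm. 4. We may assume $\delta<1/10$. Set
$$d=\lceil n^{2/3+\delta}\rceil,\quad s=\lceil n^{1/3}\rceil,\quad t=\lceil n^{\delta/2}\rceil,\quad m=\lceil4n/d\rceil,\quad L=|P|,\quad K=\lceil|P|/t\rceil .$$
Both $K/L$ and $s/\sqrt d$ are $O(n^{-\delta/2})$, so Assumption 3 applies. Also,
$$\vartheta:=\sqrt{tm/s}=O(n^{-\delta/4}).$$

We turn the binary matrix into $2n$ tagging examples and test whether their labels can be predicted. Steps 1 and 3 are versions of the Gaussianization and cloning devices of [16, 17]. Proving hardness for arbitrary predictors by comparison with random labels follows [18].

### C.1 Generating the Examples

**Step 1: from bits to Gaussians.** Let $\phi$ be the standard normal density. Define
$$I=\{z:|z-\vartheta/2|\le1/(2\vartheta)\},\qquad h(z)=\big(e^{\vartheta(z-\vartheta/2)}-1\big)\mathbf 1_I(z).$$
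Then $|h|<1$. By symmetry, $I$ has the same mass under $\mathcal N(0,1)$ and $\mathcal N(\vartheta,1)$, so $\int h\phi=0$.

Independently replace each entry $1$ by a draw from the density $(1+h)\phi$, and each entry $0$ by a draw from $(1-h)\phi$. Rejection sampling does this efficiently. A fair bit becomes exactly $\mathcal N(0,1)$. The density $(1+h)\phi$ agrees with that of $\mathcal N(\vartheta,1)$ on $I$, so their total variation distance is at most $2e^{-c/\vartheta^2}$.

There are only polynomially many entries. Up to total variation $o(1)$, and given the planted sets, the rows are therefore independent. The planted rows have law $\mathcal N(\vartheta\mathbf 1_S,I_d)$, and the others have law $\mathcal N(0,I_d)$.

**Step 2: spreading the signal.** Apply the same uniformly random orthogonal transformation to every row. The planted rows now have mean $\sqrt{tm}\,u$, where $u$ is uniform on the unit sphere. The noise law is unchanged. This step is needed because (3) measures the signal in $L^1$.

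**Step 3: from Gaussians to weakly biased signs.** For each entry $z$, draw independent standard normals $\omega_1,\dots,\omega_{tm}$, with average $\bar\omega$. Record the $tm$ signs of
$$z/\sqrt{tm}+\omega_r-\bar\omega,\qquad r=1,\dots,tm .$$
Given $u$ and the planted rows, these variables are jointly Gaussian with identity covariance, so all recorded signs are independent. In column $j$ of a planted row they have mean $w_j=2\Phi(u_j)-1$, where $\Phi$ is the normal distribution function. All other signs are fair.

By concavity, $\frac23z\le2\Phi(z)-1\le z$ on $[0,1]$. Hence $\|w\|\le1$. Moreover $\|u\|_1/\sqrt d\to\sqrt{2/\pi}>3/4$ in probability. With probability $1-o(1)$ we thus have
$$\|w\|_1/d\ge\frac1{2\sqrt d}.\tag{5}$$

**Step 4: assembling inputs and outputs.** Assign each $p\in P$ to a block $b(p)$, with at most $t$ parts per block. Give $p$ its own $m$ signs from every entry of that block. This provides a separate supply of $m$ signs for each $(p,a,j)\in P\times[L]\times[d]$.

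Since $|Q|\ge|P|^2$, we can identify $P\times[L]$ with a subset of $Q$. For $i=1,\dots,2n$, draw independent fair labels $y_{ip}$ and independent uniform indices $j_{iq}\in[d]$. For $q=(p,a)$, take the next unused sign $\chi$ from the supply $(p,a,j_{iq})$ and set
$$x_{iq}=y_{ip}\,\chi\,e_{j_{iq}} .$$
Draw the remaining input parts independently and uniformly from $\{\pm e_1,\dots,\pm e_d\}$.

By Chernoff's bound, some supply runs out with probability at most $|Q|d\,e^{-2n/(3d)}=o(1)$. We may therefore analyze the construction as if the supplies were infinite.

All steps take polynomial time. Only signs are retained from the real-valued computations, so using polynomially many bits of precision changes the output law by $o(1)$.

### C.2 Proof of Theorem 4

**The law of the examples.** Under the null hypothesis, all signs $\chi$ are fair. The examples are then i.i.d., with fair labels independent of the inputs.

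Under the alternative, condition on $u$ and on the planted row $a_b$ of each block $b$. The map $\sigma(p)=(p,a_{b(p)})$ is injective. For $\varsigma,y\in\{\pm1\}$,
$$\Pr\big(x_{i\sigma(p)}=\varsigma e_j,\ y_{ip}=y\big)=\frac{1+\varsigma yw_j}{4d}.$$
These pairs are independent over $(i,p)$. All other input parts are uniform, and independent of these pairs and of each other. Hence the input parts are i.i.d., and the labels are conditionally independent with means $\langle w,x_{i\sigma(p)}\rangle$. The examples are therefore i.i.d. from a distribution in $\mathcal T$.

**The test.** Train the learner on the first $n$ examples, fixing its random seed, and compute
$$T=\frac1{n|P|}\sum_{i=n+1}^{2n}\sum_p\hat f_p(x_i)\,y_{ip}.$$
Declare the alternative if $T\ge1/(4\sqrt d)$. Given $\hat f$, the statistic $T$ is an average of $n$ independent variables in $[-1,1]$. Its conditional variance is at most $1/n=o(1/d)$.

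Under the null, its conditional mean is $0$. Under the alternative, (3) shows that its conditional mean is
$$\|w\|_1/d-2\big(\mathcal E(\hat f)-\mathcal E(f^*)\big).$$
The expected excess risk is $O(n^{-1/3-\delta})=o(1/\sqrt d)$, uniformly over $\mathcal T$. By Markov's inequality and (5), the conditional mean is at least $3/(8\sqrt d)$ with probability $1-o(1)$.

Chebyshev's inequality shows that both error probabilities tend to zero. This contradicts Assumption 3. ∎

## D The Low-degree Bound

We use the cumulant method of Schramm and Wein [19], written with a dual certificate as in [20].

Draw the input parts uniformly from $\{\pm1\}^d/\sqrt d$. Draw $w$ uniformly from $\{\pm1\}^d/(2\sqrt d)$, and let $\sigma$ be a uniform injection. Give the test input the index $i=0$. For $e=(i,p)$, put $m_e=\langle w,x_{i\sigma(p)}\rangle$. Then $|m_e|\le1/2$ and $\mathbb Em_e^2=1/(4d)$.

Fix a test part $o=(0,p_0)$. The second coordinate of $\sqrt2\,\hat g(x_0,p_0)$ is a polynomial $F$ of degree at most $D$ in the labels, and the corresponding coordinate of $\sqrt2\,g^*$ is $m_o$. It suffices to bound $\mathbb E(F-m_o)^2$ from below. We may fix any internal randomness of the estimator.

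### D.1 A Dual Certificate

For a set $B$ of pairs $(i,p)$, let $M(B)=\mathbb E_{w,\sigma}\prod_{e\in B}m_e$. This is a function of the inputs. For $A\subseteq[n]\times P$, define $\kappa_A$ recursively by
$$\sum_{A'\subseteq A}\kappa_{A'}M(A\setminus A')=M(A\cup\{o\}).\tag{6}$$
Since $w$ is centered, $\kappa_\emptyset=0$.

**Lemma 9.** *We have*
$$\mathbb E(F-m_o)^2\ge\frac1{4d}-\Gamma,\qquad\Gamma=\sum_{1\le|A|\le D}2^{|A|}\,\mathbb E\kappa_A^2 .$$

*Proof.* Condition on all inputs. Given $(w,\sigma)$, generate the training labels independently, together with auxiliary variables $z_e$. With probability $1/2$, let $y_e$ be a fair sign and put $z_e=2y_e$. Otherwise let $y_e$ be a sign with mean $2m_e$ and put $z_e=0$. Given $(w,\sigma)$,
$$\mathbb Ey_e=m_e,\qquad\mathbb Ez_e=0,\qquad\mathbb Ez_e^2=2,\qquad\mathbb Ez_ey_e=1 .$$
Write $y^A$ and $z^A$ for products over $A$. Then $\mathbb E[z^{A'}y^A]=\mathbf 1\{A'\subseteq A\}M(A\setminus A')$.

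Let $U=\sum_{|A'|\le D}\kappa_{A'}z^{A'}$. By (6), $\mathbb E[Uy^A]=\mathbb E[m_oy^A]$ whenever $|A|\le D$. Consequently,
$$\mathbb E(F-m_o)^2=\mathbb E[F^2-2FU+m_o^2]\ge\mathbb Em_o^2-\mathbb EU^2 .$$
The $z^A$ are orthogonal, with squared norms $2^{|A|}$. Averaging over the inputs completes the proof. ∎

### D.2 Bounding the Cumulants

Let $v(B)$ be the number of distinct parts $p$ that occur in $B$.

**Lemma 10.** *Let $|A|=r\ge1$ and $\vartheta_r=(r+1)^{5/2}/(2d^{3/2})$. Then*
$$\mathbb E\kappa_A^2\le(r+1)^{2r}\,\vartheta_r^{\,r+1}\,|Q|^{-v(A\cup\{o\})}.$$

*Proof.* Let $1\le|B|=b\le r+1$, and put $B_i=\{p:(i,p)\in B\}$. Write $M(B)^2$ using an independent copy $(w',\sigma')$, and average over the inputs first. By injectivity, each $x_{iq}$ occurs at most once in each copy of the product. Therefore
$$\mathbb EM(B)^2=\mathbb E\big[(\langle w,w'\rangle/d)^b\big]\cdot\Pr\big(\sigma(B_i)=\sigma'(B_i)\text{ for all }i\big).\tag{7}$$

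The variable $4d\langle w,w'\rangle$ is a sum of $d$ independent fair signs, so the first factor is at most $(\sqrt b/(4d^{3/2}))^b$. The event in the second factor forces $\sigma$ and $\sigma'$ to have the same image on a set of $v=v(B)$ parts. Its probability is at most $\binom{|Q|}{v}^{-1}\le b^b|Q|^{-v}$.

The function $M(B)$ is a polynomial of degree at most $b$ in independent fair signs. Hypercontractivity [21, Thm. 9.21] gives $\|M(B)\|_{a}\le(a-1)^{b/2}\|M(B)\|_2$ for $a\ge2$. Hence
$$\|M(B)\|_{2(r+1)}^2\le\vartheta_r^{\,b}\,|Q|^{-v(B)}.\tag{8}$$

Unrolling (6) expresses $\kappa_A$ as a signed sum of $t_r$ products $\prod_{B\in\pi}M(B)$, where each $\pi$ is a partition of $A\cup\{o\}$. Here $t_0=1$ and $t_r=1+\sum_{j<r}\binom rjt_j$. By induction,
$$t_r\le1+\sum_{j<r}\binom rjr^j\le(r+1)^r .$$
Each partition has at most $r+1$ blocks and satisfies $\sum_{B\in\pi}v(B)\ge v(A\cup\{o\})$. Apply Hölder's inequality and (8) to each product, and then the triangle inequality in $L^2$. ∎

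### D.3 Proof of Theorem 5

**General degree.** List the $r$ elements of $A$ in order. Each has $n$ possible example indices. Its part is either one of at most $r$ parts already seen, counting $p_0$, or one of at most $|P|\le|Q|$ new parts. A new part contributes a factor $1/|Q|$. Thus
$$\sum_{|A|=r}|Q|^{-v(A\cup\{o\})}\le\frac{(n(r+1))^r}{r!}\le(en)^r .$$
Lemma 10 and the bound $(r+1)^{5/2}\le6^r$ give
$$\Gamma\le\sum_{r=1}^D\vartheta_r\big(2en(r+1)^2\vartheta_r\big)^r\le\frac1{2d^{3/2}}\sum_{r=1}^D\left(\frac{6en(D+1)^{9/2}}{d^{3/2}}\right)^r .$$
Choose $d=\lceil16n^{2/3}(D+1)^3\rceil$. The ratio of the series is at most $6e/64<1/2$, so $\Gamma\le1/(2d^{3/2})\le1/(8d)$. By Lemma 9,
$$\mathbb E(F-m_o)^2\ge\frac1{8d}\ge c\,(D+1)^{-3}n^{-2/3}.$$

**Degree one.** Here $\kappa_{\{e\}}=M(\{o,e\})$, and the first factor in (7) equals $1/(16d^3)$. The probability in (7) is $1/|Q|$ if $e$ has part $p_0$, and $1/(|Q|(|Q|-1))$ otherwise. Summing over $e$ gives $\Gamma\le n/(4|Q|d^3)$.

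With $d=\lceil\sqrt{2n/|Q|}\rceil$ we again have $\Gamma\le1/(8d)$, and so
$$\mathbb E(F-m_o)^2\ge\frac1{8d}\ge c\min\{1,\sqrt{|Q|/n}\}.$$

Both bounds hold for every $p_0$, and the prior is supported on $\mathcal T$. Averaging over $p_0$ proves the theorem. ∎
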